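\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\date{}

\begin{document}

\begin{flushleft}
{\Large\bfseries Sustained responses to common input stay chaotic in large random rectified networks unless half of the neurons participate}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Balanced networks cancel input that is shared by all neurons, so such input must be strong to suppress chaos. We prove that it also faces an obstacle that a better waveform or a larger amplitude does not remove. We consider one population with independent Gaussian couplings and a monotone Lipschitz transfer function that vanishes below threshold. The network size tends to infinity before time does, and the mean current is assumed bounded above on bounded time intervals. If activity is sustained and the fraction of neurons that fire in long time windows stays below one half, then the largest Lyapunov exponent is positive, with an explicit lower bound that depends only on that fraction. This holds at every gain and for all common inputs at once, including inputs designed with knowledge of the couplings. For threshold-linear neurons, one half is the exact threshold at every gain $g\ge\sqrt2$. For balanced threshold-linear networks with large gain, we also show that the least amplitude that suppresses chaos, over all waveforms, is $1-O(1/g)$ times the static drive. The proofs relate chaos suppression to Gaussian isoperimetry.

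\section*{Introduction}

Strongly coupled random rate networks are chaotic~\cite{scs}. External input can make their dynamics stable and repeatable~\cite{molgedey,rajan,schuecker}, and several learning schemes rely on this effect~\cite{force,fullforce}. It is therefore important to know which inputs suppress chaos and which patterns of activity they can make reliable.

Engelken, Ingrosso, Khajeh, Goedeke and Abbott~\cite{engelken} found that, in balanced networks, the answer depends on correlations in the input. A sinusoid common to all $N$ neurons needs an amplitude of order $\sqrt N$, whereas sinusoids with independent phases need an amplitude of order one. They explained this with a non-stationary dynamic mean-field theory (DMFT), which they solved numerically and approximated at low and high frequencies. They raised the question of how inputs should be structured to control a network. For common input, this question ranges over all waveforms and cannot be settled by solving the equations for particular ones.

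Several results point to a role for the number of neurons involved. With constant input, the mean-field fixed point of a threshold-linear network loses stability when exactly half of the neurons are active~\cite{kadmon}. In deep feedforward networks, raising the threshold to make activity sparser destabilizes the propagation of variance at the edge of chaos~\cite{price}. Chaos can survive arbitrarily strong drive if too few neurons receive it~\cite{takasu}, and common input can synchronize a network whose rows sum exactly to zero~\cite{culp}. Recent mean-field theories describe the full Lyapunov spectrum~\cite{clark,wang}. We know of no earlier result that constrains the stable responses to arbitrary time-dependent common input.

Here we prove such a constraint for large networks of rectifying neurons: a sustained response to common input can be non-chaotic only if at least half of the neurons take part in it. For threshold-linear neurons with $g\ge\sqrt2$, pulsed input approaches this bound. We also show that sufficiently sparse instantaneous activity forces chaos even if every neuron eventually fires. From this we obtain, at large gain, the $\sqrt N$ law of~\cite{engelken} for all waveforms, with its leading constant. The mean-field limit is not assumed. We prove that it holds uniformly over inputs (Materials and Methods).

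\section*{Results}

We study the model of~\cite{engelken} with common input and with time in units of the time constant,
\begin{equation}\label{eq:net}
\dot h_i=-h_i+\sum_{j=1}^N J_{ij}\phi(h_j)+\sqrt N I_0+\delta I(t),
\qquad J_{ij}=-\frac{J_0}{\sqrt N}+\tilde J_{ij}.
\end{equation}
Here $J_0\ge0$. The $\tilde J_{ij}$ and the $h_i(0)$ are independent centered Gaussians with variances $g^2/N>0$ and $\sigma_0^2>0$, drawn independently for each $N$. Throughout, $\phi$ is nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$. It may have finitely many kinks, at which we set $\phi'=0$, and $\phi'$ is uniformly continuous on each of the remaining intervals. Examples are $\max(x,0)$, its clipped versions and $\max(\tanh x,0)$.

As in~\cite{engelken}, write $h_i=m+\tilde h_i$, where $m(0)=0$ and
\begin{subequations}\label{eq:split}
\begin{align}
\dot m&=-m-\sqrt N J_0\nu_N(t)+\sqrt N I_0+\delta I(t),\qquad \nu_N=\frac1N\sum_i\phi(h_i),\label{eq:m}\\
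\dot{\tilde h}&=-\tilde h+\tilde J\phi(m+\tilde h).\label{eq:ht}
\end{align}
\end{subequations}
We write $m_N$ when the size matters.

A \emph{stimulus} is a choice of a locally integrable function $\delta I$ for each $N$. It may depend on $J$ and $h(0)$. It is \emph{admissible} if $\limsup_N\sup_{t\le T}m_N(t)<\infty$ for every $T$. This is automatic if, say, a third of the neurons are at or below threshold at each time, because then $m\le(3N^{-1}\sum_i\tilde h_i^2)^{1/2}$ and Gronwall's inequality applies to Eq~\ref{eq:ht}. Chaos can always be removed by silencing the network, so we consider \emph{sustained} responses, for which
\[
\liminf_{T\to\infty}\liminf_{N\to\infty}\bar\nu_N(T)>0,\qquad \bar\nu_N(T)=\int_0^Te^{t-T}\nu_N(t)\,\dif t .
\]

With the input held fixed, small perturbations obey $\dot u=(-1+JD(t))u$, where $D=\mathrm{diag}\,\phi'(h_i)$. Let $U(t)$ be the fundamental matrix of this equation. We measure chaos by
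\begin{equation}\label{eq:lyap}
\lambda_1=\liminf_{T\to\infty}\liminf_{N\to\infty}\frac1{2T}\log\frac{\|U(T)\|_F^2}{N},
\end{equation}
and we write $\bar\lambda_1$ for the same expression with upper limits. This is the growth rate of a randomly oriented perturbation, the largest Lyapunov exponent of DMFT~\cite{kadmon,engelken}. Since $\|U\|^2\ge\|U\|_F^2/N$, our lower bounds also hold for the most expanding direction.

Finally, let $P_N[a,b]$ be the fraction of neurons with $h_i(t)>0$ for some $t\in[a,b]$. We define the \emph{participation} by
\[
\Pi_L=\limsup_{a\to\infty}\limsup_{N\to\infty}P_N[a,a+L],\qquad \Pi=\sup_{L>0}\Pi_L .
\]
For a periodic response, $\Pi$ is the fraction of neurons that fire at some phase of the cycle. In the theorems below, ``almost surely'' refers to one event on which the conclusion holds for all stimuli at once.

\subsection*{Suppression of chaos requires half of the neurons}

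Let $Z$ be a standard Gaussian, define $z_P$ by $\Pr(Z>z_P)=P$, and put
\[
\Lambda(P)=\inf\left\{\frac{\E F'(Z)^2}{\E F(Z)^2}\;:\;F\not\equiv0,\ F=0\text{ on }(-\infty,z_P]\right\}.
\]
This is the lowest Dirichlet eigenvalue of $-\partial_z^2+z\partial_z$ on $(z_P,\infty)$. It is strictly decreasing in $P$, and it equals $n$ when $z_P$ is the largest zero of the Hermite polynomial $\mathrm{He}_n$. In particular, $\Lambda(1/2)=1$. We also define a function $\kappa$ on $[1,\infty)$ by
\[
\frac1{\kappa(r)}=\frac{1-\beta}{j}+\frac{\beta}{j+1}
\quad\text{for}\quad r=j^{1-\beta}(j+1)^\beta,\quad j=1,2,\dots,\quad 0\le\beta\le1 .
\]
It is continuous and strictly increasing, equals $r$ at integers, and satisfies $0.94\,r\le\kappa(r)\le r$.

\begin{theorem}\label{thm:half}
Almost surely, every admissible stimulus with a sustained response has the following property. If $\Pi_L<P<1/2$ and $1\le r<\sqrt{\Lambda(P)}$, then
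\begin{equation}\label{eq:main}
1+\lambda_1\ \ge\ \kappa(r)\left[1+\frac1L\log\left(1-\frac{r}{\sqrt{\Lambda(P)}}\right)\right].
\end{equation}
Consequently, $\Pi<P<1/2$ implies $\lambda_1\ge\kappa\bigl(\sqrt{\Lambda(P)}\bigr)-1>0$, and
\[
\lambda_1\le0\quad\Longrightarrow\quad\Pi\ge\tfrac12 .
\]
\end{theorem}

The bound does not involve the gain, the mean coupling, the transfer function or the input. A participation of at most $15\%$ gives $\lambda_1\ge1/3$, and a participation of at most $0.9\%$ gives $\lambda_1\ge1$. The windows need not be very long. Taking $z_P=1$ and $r=1.3$ shows that $\Pi_{14}\le15\%$ already implies $\lambda_1>0$.

The origin of the number one half is easiest to see at a mean-field fixed point. There the rate is $F(Z)=\phi(m+\sigma Z)$, with $\sigma^2=g^2\E F^2$. The squared radius of the stability spectrum is $g^2\E\phi'^2=\E F'^2/\E F^2$, which is at least $\Lambda(P)$ if a fraction $P$ is active. Thus a sparse pattern that is strong enough to sustain its own heterogeneity is also steep enough to amplify perturbations.

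With time-dependent input, the participating neurons fill a union of half-spaces in an infinite-dimensional Gaussian space, and there is no stability spectrum to consult. We use Gaussian isoperimetry to show that, within each window, the nonlinear trajectory solves a \emph{linear} equation. This equation has the form of the equation for perturbations, with a coupling weaker by the factor $\Lambda(P)^{-1/2}$. If the trajectory does not decay, perturbations must therefore grow.

\subsection*{Pulsed input approaches the bound}

\begin{theorem}\label{thm:sharp}
Let $\phi(x)=\max(x,0)$, $g\ge\sqrt2$ and $P>1/2$. Almost surely, there is an admissible stimulus, depending on the network, whose response is sustained and has $\bar\lambda_1<0$ and $\Pi\le P$.
\end{theorem}

Hence, at each of these gains, the infimum of the participation over stable sustained responses to admissible common input is exactly one half. The stimulus switches the network on for a fraction of each cycle slightly below $\sqrt2/g$.

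The restriction is specific to common input. In the mean-field theory of the threshold-linear network, static independent input gives stable sustained responses with arbitrarily small participation at every gain (Materials and Methods).

\subsection*{Sparse sequences are also chaotic}

Theorem~\ref{thm:half} leaves room for stable responses in which many neurons take turns and few are active at once. These are excluded too, if they are sparse enough. Define the peak active fraction
\[
p_{\max}=\limsup_{a\to\infty}\limsup_{N\to\infty}\sup_{a\le t\le a+1}P_N[t,t].
\]

\begin{theorem}\label{thm:sparse}
There are absolute constants $p_0,c_0\in(0,1)$ such that, almost surely, every admissible stimulus with a sustained response and $p_{\max}<p\le p_0$ has
$\lambda_1\ge c_0\sqrt{\log(1/p)}$.
\end{theorem}

\subsection*{The critical amplitude over all waveforms}

In a balanced network with large gain, activity is sparse unless the input nearly removes the static drive. Theorem~\ref{thm:sparse} therefore determines the smallest amplitude that can suppress chaos.

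\begin{theorem}\label{thm:amp}
There is an absolute constant $g_0>1$ such that the following holds almost surely for $\phi(x)=\max(x,0)$, $I_0,J_0>0$ and $g>g_0$.
\begin{enumerate}
\item[(a)] Every stimulus with $|\delta I(t)|\le(1-g_0/g)\sqrt N I_0$ for all $t$ has $\lambda_1>0$.
\item[(b)] Let $0<d<1/g$. The square wave with $\delta I=0$ on the intervals $[n,n+d]$, $n=0,1,\dots$, and $\delta I=-\sqrt NI_0$ elsewhere has a sustained response and $\bar\lambda_1\le gd-1<0$.
\end{enumerate}
\end{theorem}

The critical amplitude, minimized over all waveforms with no constraint on their time average, is thus $(1-O(1/g))\sqrt N I_0$.

\section*{Discussion}

The cancellation described in~\cite{engelken} makes common input expensive. Theorem~\ref{thm:half} identifies a second limitation, which is present even without mean inhibition. Under common input, all lasting differences between neurons are generated by the recurrent couplings. The same couplings transmit perturbations, and when fewer than half of the neurons participate they amplify perturbations faster than they amplify activity.

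This bears on target-based learning, which needs a non-chaotic teacher network~\cite{fullforce,engelken}. Within our model, a teacher that receives its target as common input cannot supply sustained, stable target currents in which only a minority of neurons fire, however the input is filtered or scaled. The results also suggest an experimental test. If spatially uniform stimulation evokes a sustained, sparse and reliable response, then the circuit must depart from the model, for example through neuron-specific drive, heterogeneous thresholds or structured connectivity.

Our statements concern a single population and the order of limits in Eq~\ref{eq:lyap}. They do not describe the limit of infinite time at fixed $N$. The threshold in Theorem~\ref{thm:half} is exact, but we do not claim that the lower bounds on $\lambda_1$ are attained. The constants $p_0$ and $g_0$ are far from optimal, and Theorem~\ref{thm:amp} does not cover the value $g=2$ simulated in~\cite{engelken}. It would be interesting to find the corresponding threshold for excitatory-inhibitory networks in which one population is sparse and the other is dense.

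\section*{Materials and Methods}

We first prove the main inequality in the mean-field theory. We then show that the network follows this theory uniformly over inputs, and deduce the four theorems.

Vectors in $\mathbb R^N$ are treated as random variables over a uniformly chosen neuron, so that $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The event $\|\tilde J\|>3g$ has exponentially small probability. Almost surely, $\|\tilde J\|\le3g$ and $\|h(0)\|\le2\sigma_0$ for all large $N$, and we assume these bounds. Constants $C,c>0$ do not depend on $N$. Besides Gaussian concentration and the Sudakov--Fernique and Borell--TIS inequalities~\cite{adler}, we use two published results.

\medskip\noindent\textbf{Gaussian Faber--Krahn inequality}~\cite{ehrhard,betta}. \emph{If $F$ is a Lipschitz function of a standard Gaussian vector in $\mathbb R^n$ and $\Pr(F\ne0)\le P<1$, then $\E|\nabla F|^2\ge\Lambda(P)\,\E F^2$.}

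\medskip\noindent\textbf{Finite iterations}~\cite[Theorem 5.4]{yang}. \emph{Fix finitely many Lipschitz functions $F_j$, applied coordinatewise, and set $\eta_j=\tilde JF_j(h(0),\eta_0,\dots,\eta_{j-1})$. The average over neurons of any polynomially bounded measurable function of $(h(0),\eta_0,\eta_1,\dots)$ converges almost surely to its expectation under the centered Gaussian law in which $h(0)$ has variance $\sigma_0^2$ and is independent of the $\eta_j$, and $\E\eta_j\eta_l=g^2\E F_jF_l$.}

\subsection*{Common input}

\subsubsection*{Non-stationary mean-field theory in Hilbert space}

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussians, and let $H$ be the space of square-integrable functions of them. Choose a linear isometry $W$ from $H$ into the closed linear span of $\xi_1,\xi_2,\dots$, for example by sending an orthonormal basis to these variables. Let $m$ be piecewise continuous and locally bounded above. We allow the value $-\infty$, at which $\phi=\phi'=0$. Define
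\begin{equation}\label{eq:mf}
\dot x=-x+gW\phi(m+x),\qquad x(0)=\sigma_0\xi_0,\qquad h=m+x .
\end{equation}
This is a Lipschitz differential equation in $H$, so it has a unique solution. The solution is a centered Gaussian process and has a version with absolutely continuous paths. Since $W$ is an isometry, its covariance obeys
\[
(\partial_t+1)(\partial_s+1)\,\E x(t)x(s)=g^2\,\E\phi(h(t))\phi(h(s)),
\]
which is the non-stationary DMFT of~\cite{engelken}.

Mean-field quantities carry no index $N$. We put $\nu(t)=\E\phi(h(t))$, $\bar\nu(t)=\int_0^te^{s-t}\nu(s)\,\dif s$, $\sigma(t)=\|x(t)\|$, $P[a,b]=\Pr(\sup_{[a,b]}h>0)$ and $p(t)=P[t,t]$. Removing the leak gives
\begin{equation}\label{eq:y}
y(t):=e^tx(t)=\sigma_0\xi_0+gW\int_0^te^s\phi(h(s))\,\dif s .
\end{equation}
The two terms are independent, and the norm of a random variable is at least its mean. Hence
\begin{equation}\label{eq:sigma}
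\sigma(t)\ge\max\{\sigma_0e^{-t},\,g\bar\nu(t)\}.
\end{equation}

To describe perturbations, set $v(t)=g\phi'(h(t))\in H$, $S_0=1$ and
\[
S_n(a,b)=\int_{a<t_1<\dots<t_n<b}v(t_n)\otimes\dots\otimes v(t_1)\,\dif t_1\cdots\dif t_n,
\qquad R(a,b)=\sum_{n\ge0}\|S_n(a,b)\|^2 ,
\]
with Hilbert tensor norms. The function $k(t,s)=e^{-t-s}\sum_n\langle S_n(0,t),S_n(0,s)\rangle$ solves the perturbation equation of~\cite{engelken},
\[
(\partial_t+1)(\partial_s+1)k=Kk,\qquad K(t,s)=\langle v(t),v(s)\rangle .
\]
The sequence $(S_n)$ is the signature of the path $\int v$. Its relation to this equation is due to~\cite{salvi}, and it appears for wide random networks in~\cite{cirone}. The shuffle estimate in part (ii) below is that of Chang, Lyons and Ni~\cite{chang}.

\begin{lemma}\label{lem:sig}
For $a\le b\le b'$, $n\ge0$ and $r\ge1$:
\begin{enumerate}
\item[(i)] $R(a,b)\ge1$ and $R(a,b')\ge R(a,b)R(b,b')$;
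\item[(ii)] $\|S_n(a,b)\|\le r^nR(a,b)^{1/(2\kappa(r))}$;
\item[(iii)] $R(a,b)\le\exp\bigl(2g\int_a^b\sqrt{p(t)}\,\dif t\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Splitting the integral at $b$ gives $S_n(a,b')=\sum_lS_{n-l}(b,b')\otimes S_l(a,b)$. Because $v\ge0$, all inner products between these terms are nonnegative. Drop the cross terms and sum over $n$.

(ii) Let $j\ge1$ be an integer. Up to a null set, the product of $j$ ordered simplices of dimension $n$ is a disjoint union of $(jn)!/(n!)^j\le j^{jn}$ permuted copies of the ordered simplex of dimension $jn$. So $S_n^{\otimes j}$ is a sum of that many tensors, each obtained from $S_{jn}$ by permuting factors. Therefore $\|S_n\|^j\le j^{jn}\|S_{jn}\|$, and $\|S_n\|\le j^nR^{1/(2j)}$. Take the geometric mean of the bounds for $j$ and $j+1$ with weights $1-\beta$ and $\beta$.

(iii) Use $\|S_n\|\le(\int\|v\|)^n/n!$ and $\|v(t)\|\le g\sqrt{p(t)}$.
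\end{proof}

\subsubsection*{Growth of activity within a time window}

The next lemma is the central step.

\begin{lemma}\label{lem:window}
Suppose $P[a,b]\le P<1/2$, and put $\theta=\Lambda(P)^{-1/2}$. For $1\le r<1/\theta$,
\begin{equation}\label{eq:window}
\|y(b)-y(a)\|\le\frac{r\theta}{1-r\theta}\,R(a,b)^{1/(2\kappa(r))}\,\|y(a)\| .
\end{equation}
\end{lemma}

\begin{proof}
Take times $t_1,\dots,t_l\in[a,b]$ and real weights $w_i$. Write $x(t_i)=\alpha_i\cdot\xi$, where $\xi$ is a finite-dimensional standard Gaussian vector. By Eq~\ref{eq:sigma}, $\alpha_i\ne0$. The function $F=\sum_iw_i\phi(h(t_i))$ is Lipschitz in $\xi$, and it vanishes unless some $h(t_i)$ is positive. Thus $\Pr(F\ne0)\le P$. Almost everywhere, $\nabla F=\sum_iw_i\phi'(h(t_i))\alpha_i$, so
\[
\E|\nabla F|^2=\sum_{i,j}w_iw_j\,\E\bigl[\phi'(h(t_i))\phi'(h(t_j))\bigr]\langle x(t_i),x(t_j)\rangle
=\Bigl\|\sum_iw_i\,\phi'(h(t_i))\otimes x(t_i)\Bigr\|^2 .
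\]
The Faber--Krahn inequality and the isometry of $W$ give
\[
\Bigl\|\sum_iw_i\,W\phi(h(t_i))\Bigr\|\le\theta\,\Bigl\|\sum_iw_i\,\phi'(h(t_i))\otimes x(t_i)\Bigr\| .
\]
Since the times and weights are arbitrary, the rule
\[
B\bigl(\phi'(h(t))\otimes x(t)\bigr)=W\phi(h(t)),\qquad a\le t\le b,
\]
defines a linear map of norm at most $\theta$ on the span of these tensors. Extend it by continuity, and by zero on the orthogonal complement, to $B:H\otimes H\to H$. One operator $B$ serves for the whole window, and Eq~\ref{eq:y} becomes the linear equation
\[
\dot y(t)=B\bigl(v(t)\otimes y(t)\bigr),\qquad a\le t\le b .
\]
Let $B_0$ be the identity and $B_n=B\circ(\mathrm{id}\otimes B_{n-1})$, so that $\|B_n\|\le\theta^n$. Picard iteration gives
\[
y(b)-y(a)=\sum_{n\ge1}B_n\bigl(S_n(a,b)\otimes y(a)\bigr).
\]
Apply Lemma~\ref{lem:sig}(ii) and sum the geometric series.
\end{proof}

\subsubsection*{Convergence of the network, uniformly over inputs}

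Finite-time mean-field limits of random networks are known~\cite{moynot,cabana,yang}. We need a version that is uniform in $m$ and includes the Jacobian with its strong mean coupling. For a given $m$, compute the network quantities from Eq~\ref{eq:ht} and the mean-field quantities from Eq~\ref{eq:mf}.

\begin{proposition}\label{prop:limit}
Almost surely, for all $T,M>0$, the differences
\[
\nu_N(b)-\nu(b),\qquad P_N[a,b]-P[a,b],\qquad N^{-1}\|U(b)\|_F^2-e^{-2b}R(0,b)
\]
tend to zero, uniformly over continuous $m:[0,T]\to(-\infty,M]$ and $0\le a\le b\le T$.
\end{proposition}

\begin{proof}
It suffices to treat fixed integers $T$ and $M$. No constant below depends on $m$.

\emph{Step 1: trajectories.} Both systems have the form $\dot X=-X+A\phi(m+X)$ in the $L^2$ space of a probability space, with $\|A\|\le3g$. Since $0\le\phi(m+X)\le M+|X|$, we have $\|X\|,\|\dot X\|\le C$. For $\Delta=T/n$, define $X_0=X(0)$ and
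\[
X_{j+1}=(1-\Delta)X_j+\Delta Af_j(X_j),\qquad
f_j(z)=\frac1\Delta\int_{j\Delta}^{(j+1)\Delta}\phi(m(s)+z)\,\dif s .
\]
The error in one step is at most $C\Delta^2$, so $\|X_j-X(j\Delta)\|\le C\Delta$. The squared uniform distance between a path of $X$ and the linear interpolation of $(X_j)$ is at most
\[
2\sum_j|X_j-X(j\Delta)|^2+2\sum_j\Bigl(\int_{j\Delta}^{(j+1)\Delta}|\dot X|\Bigr)^2,
\]
which has mean at most $C\Delta$.

Fix $n$. For fixed functions $f_j$, the result on finite iterations shows that the empirical law of $(X_0,\dots,X_n)$ for $A=\tilde J$ converges to its law for $A=gW$. The convergence holds weakly and with all moments, and hence in quadratic Wasserstein distance.

This convergence is uniform over the $f_j$. They belong to the set of $1$-Lipschitz functions with $|f(0)|\le M$, which is compact for the norm $\sup_z|f(z)|/(1+z^2)$. Replace each $f_j$ by an element of a finite $\epsilon$-net, and call the new iterates $\hat X_j$. Then $\|X_j-\hat X_j\|\le C\epsilon\max_l\|1+\hat X_l^2\|$. The last factor is bounded for large $N$, because the fourth moments converge to those of Gaussians with bounded variance.

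Now let $\epsilon\to0$ and then $n\to\infty$ along sequences. We obtain numbers $w_N\to0$, independent of $m$, and for each $m$ a coupling of a uniformly chosen neuron $i$ with $x$, such that
\begin{equation}\label{eq:coupling}
\E\sup_{t\le T}|\tilde h_i(t)-x(t)|^2\le w_N^2 .
\end{equation}
This proves the claim for $\nu_N$. The argument applies to every choice of $W$, so the law of $x$ does not depend on that choice.

\emph{Step 2: active fractions and slopes.} Condition on the second term of Eq~\ref{eq:y} at all times. Then $\sup_{[a,b]}(m+x)$ is an increasing function of the independent variable $\xi_0$, with slope at least $\sigma_0e^{-T}$. It therefore lies in any given interval of length $2\delta$ with probability at most $C\delta$. By Eq~\ref{eq:coupling},
\[
|P_N[a,b]-P[a,b]|\le C\delta+w_N^2/\delta^2 ,
\]
which proves the second claim. With $a=b$, the same bound controls the probability that $h(t)$ is near a kink. Away from the kinks, $\phi'$ is uniformly continuous. It follows that $K_N(t,s):=g^2N^{-1}\tr D(t)D(s)$ satisfies $K_N-K\to0$, uniformly in $t$, $s$ and $m$.

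\emph{Step 3: the random part of the Jacobian.} Fix $n,n'\ge0$. We claim that almost surely, uniformly over all diagonal matrices $D_l,D'_l$ with entries in $[0,1]$,
\begin{equation}\label{eq:words}
\frac1N\tr\bigl[(\tilde JD_n\cdots\tilde JD_1)(\tilde JD'_{n'}\cdots\tilde JD'_1)^{\top}\bigr]
-\delta_{nn'}\prod_{l=1}^n\frac{g^2}{N}\tr D_lD'_l\ \longrightarrow\ 0 .
\end{equation}
First take deterministic diagonal matrices. The trace is a sum over pairs of directed walks with the same endpoints. A term has nonzero expectation only if each directed edge in it occurs at least twice. Its connected graph then has at most $(n+n')/2+1$ vertices, and its weight is $O(N^{-1-(n+n')/2})$. Graphs with fewer vertices contribute $O(1/N)$ in total. If the number of vertices is maximal, the graph is a tree in which each edge has one orientation, and the two walks are the same simple path. These terms give the product in Eq~\ref{eq:words}, up to $O(1/N)$.

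On the set $\|\tilde J\|\le3g$, the normalized trace is bounded, and it is $C/N$-Lipschitz in the standard Gaussian variables $\sqrt N\tilde J_{ij}/g$. Extend it to a function on all matrices with the same two bounds. This changes its expectation by $o(1)$, uniformly in the diagonal matrices. By Gaussian concentration, a deviation of size $\epsilon$ from that expectation has probability at most $2e^{-c\epsilon^2N^2}$. An $\epsilon$-grid of diagonal entries has at most $(2/\epsilon)^{(n+n')N}$ points, and rounding to the grid changes Eq~\ref{eq:words} by at most $C\epsilon$. A union bound and the Borel--Cantelli lemma prove the claim.

Let $U^0(t,s)$ be the propagator of $-1+\tilde JD(t)$. Then
\[
U^0(b,0)=e^{-b}\sum_{n\ge0}\int_{0<t_1<\dots<t_n<b}\tilde JD(t_n)\cdots\tilde JD(t_1)\,\dif t_1\cdots\dif t_n ,
\]
and the $n$th term has operator norm at most $(3gT)^n/n!$. Truncate the series and apply Eq~\ref{eq:words}, which allows $D$ to depend on $\tilde J$. With Step 2, this gives $N^{-1}\|U^0(b,0)\|_F^2-e^{-2b}R(0,b)\to0$ uniformly.

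\emph{Step 4: the mean coupling.} We may assume $J_0>0$. Write a perturbation as $u=\tilde u+\mu\one$, where $\mu(0)=0$ and
\[
\dot{\tilde u}=-\tilde u+\tilde JD(\tilde u+\mu\one),\qquad
\dot\mu=-\mu-\sqrt NJ_0\langle\one,D(\tilde u+\mu\one)\rangle .
\]
Put $\gamma=\langle\one,D\one\rangle$, so that $\|D\one\|^2\le\gamma$. Then $\frac{\dif}{\dif t}\mu^2\le\sqrt NJ_0(\|\tilde u\|^2-\gamma\mu^2)$, and
\[
\frac{\mu(t)^2}{\sqrt NJ_0}+\int_0^t\gamma\mu^2\le\int_0^t\|\tilde u\|^2 .
\]
Also $\frac{\dif}{\dif t}\|\tilde u\|^2\le C(\|\tilde u\|^2+\gamma\mu^2)$. Gronwall's inequality gives $\|\tilde u(t)\|\le C\|u(0)\|$, and hence $|\mu(t)|\le CN^{1/4}\|u(0)\|$. Now
\[
\bigl(U(b)-U^0(b,0)\bigr)u(0)=\mu(b)\one+\int_0^b\mu(s)\,U^0(b,s)\tilde JD(s)\one\,\dif s .
\]
As functions of $u(0)$, the first term and the integrand are operators of rank at most one and norm at most $CN^{1/4}$. Thus $\|U(b)-U^0(b,0)\|_F\le CN^{1/4}=o(\sqrt N)$, which completes the proof.
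\end{proof}

In the following proofs, a stimulus is compared with the mean-field solution for $m=m_N$. Proposition~\ref{prop:limit} applies to every admissible stimulus, although $m_N$ is random. Since $R\ge1$, it gives
\begin{equation}\label{eq:lamR}
1+\lambda_1=\liminf_{T\to\infty}\liminf_{N\to\infty}\frac{\log R(0,T)}{2T},
\end{equation}
and the same identity holds for $\bar\lambda_1$ with upper limits. For fixed $a_0$, admissibility bounds $\|y(a_0)\|$ for large $N$. If the response is sustained, Eq~\ref{eq:sigma} then gives
\begin{equation}\label{eq:growth}
\liminf_{T\to\infty}\liminf_{N\to\infty}\frac1T\log\frac{\|y(T)\|}{\|y(a_0)\|}\ge1 .
\end{equation}

\subsubsection*{Participation below one half: proof of Theorem~\ref{thm:half}}

Choose $a_0$ such that $\limsup_NP_N[a,a+L]<P$ for all $a\ge a_0$. Divide $[a_0,T]$ into $n=\lceil(T-a_0)/L\rceil$ windows of length at most $L$. For large $N$, Proposition~\ref{prop:limit} shows that each window $[a,b]$ has $P[a,b]\le P$. By Lemma~\ref{lem:window} and $R\ge1$,
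\[
\|y(b)\|\le(1-r\theta)^{-1}R(a,b)^{1/(2\kappa(r))}\|y(a)\| .
\]
Multiplying over the windows and using Lemma~\ref{lem:sig}(i), we get
\[
\frac12\log R(0,T)\ge\kappa(r)\left[\log\frac{\|y(T)\|}{\|y(a_0)\|}+n\log(1-r\theta)\right].
\]
Eqs~\ref{eq:lamR} and~\ref{eq:growth} now give Eq~\ref{eq:main}. If $\Pi<P<1/2$, let $L\to\infty$ and then $r\uparrow\sqrt{\Lambda(P)}$. The resulting bound is positive because $\Lambda(P)>1$.\qed

\subsubsection*{Pulsed input: proof of Theorem~\ref{thm:sharp}}

\emph{A stable response at lower gain.} Choose $\zeta>0$ with $p_*:=\Pr(Z>-\zeta)<P$, and let $\phi_*=\phi(\zeta+\xi_1)$. Gaussian integration by parts gives $\E\phi_*^2=p_*+\zeta\E\phi_*>p_*>1/2$. Hence $g_*=\|\phi_*\|^{-1}$ satisfies $g_*<\sqrt2$ and $g_*^2p_*<1$. Choose $W$ so that $g_*W\phi_*=\xi_1$. Then $\xi_1$ is a fixed point of Eq~\ref{eq:mf} with gain $g_*$ and $m\equiv\zeta$. It is the fixed point of~\cite{kadmon}. We show that it attracts the solution $x_*$ that starts at $\sigma_0\xi_0$.

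Put $w=x_*-\xi_1$ and $\alpha=\langle w,\xi_1\rangle$. Convexity of $\phi$ and integration by parts give
\[
\dot\alpha=-\alpha+g_*^2\langle\phi(\zeta+x_*)-\phi_*,\phi_*\rangle
\ge-\alpha+g_*^2\E[w\phi_*]=-(1-g_*^2p_*)\alpha .
\]
So $\liminf_t\alpha(t)\ge0$, and $\|\xi_1+sw\|\ge1-o(1)$ as $t\to\infty$, uniformly for $s\in[0,1]$. If $Z$ and $w$ are jointly Gaussian and centered, and $a\ge0$, then
\begin{equation}\label{eq:gate}
\E[1_{Z>-a}w^2]=\Pr(Z>-a)\|w\|^2+\langle w,Z\rangle^2\,\E[1_{Z>-a}(Z^2-1)]\le\Pr(Z>-a)\|w\|^2,
\end{equation}
because the last expectation equals $-ae^{-a^2/2}/\sqrt{2\pi}$. Apply this under the integral in
\[
\phi(\zeta+x_*)-\phi_*=\int_0^11_{\zeta+\xi_1+sw>0}\,w\,\dif s .
\]
It gives $\frac{\dif}{\dif t}\|w\|\le(-1+g_*\sqrt{p_*}+o(1))\|w\|$. Thus $w$ and $\dot w$ decay exponentially in $H$, and
\begin{equation}\label{eq:tail}
\sup_{t\ge a}|w(t)|\le|w(a)|+\int_a^\infty|\dot w|\ \longrightarrow\ 0\quad\text{in }H\text{ as }a\to\infty .
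\end{equation}

\emph{Pulsing.} Let $d=g_*/g<1$, $\mathcal O=\bigcup_{n\ge0}[n,n+d]$ and $\vartheta(t)=|[0,t]\cap\mathcal O|/d$. The function $\vartheta(t)-t$ is periodic. Set $m(t)=\zeta e^{\vartheta(t)-t}$ on $\mathcal O$ and $m=-\infty$ elsewhere. By homogeneity of $\phi$, the solution of Eq~\ref{eq:mf} with gain $g$ is
\[
x(t)=e^{\vartheta(t)-t}\,x_*(\vartheta(t)).
\]
On $\mathcal O$, $p(t)\to p_*$ and $\nu(t)$ stays bounded away from zero. Outside $\mathcal O$, $p(t)=0$. By Eq~\ref{eq:tail}, $\limsup_a\Pr(\sup_{[a,a+L]}h\ge0)\le p_*$ for every $L$.

\emph{Realization in the network.} Choose $C^1$ functions $m_N$ with $m_N(0)=0$, $m_N=-N$ outside $\mathcal O$ and $m_N\le m$ on $\mathcal O$, with equality at distance more than $1/N$ from the endpoints of the pulses. Solve Eq~\ref{eq:ht} with $m_N$, and define $\delta I$ by Eq~\ref{eq:m}. This stimulus is admissible.

Let $x^{(N)}$ be the mean-field solution for $m_N$. Dominated convergence and Gronwall's inequality give $\int_0^T\|\dot x^{(N)}-\dot x\|\to0$, so $\sup_{[0,T]}|x^{(N)}-x|\to0$ in $H$. The rates and active fractions therefore converge at almost every time. The upper limit of the participation in $[a,b]$ is at most $\Pr(\sup_{[a,b]}h\ge0)$. By Proposition~\ref{prop:limit}, the network response is sustained and $\Pi\le p_*$. By Lemma~\ref{lem:sig}(iii), $1+\bar\lambda_1\le gd\sqrt{p_*}=g_*\sqrt{p_*}<1$.\qed

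\subsubsection*{Sparse instantaneous activity: proof of Theorem~\ref{thm:sparse}}

Take $p_0$ small enough that $z:=z_p>4$. By Proposition~\ref{prop:limit}, there is $a_0$ such that, for each $T$ and all large $N$, $p(t)\le p$ on $[a_0,T]$. Equivalently, $m(t)\le-z\sigma(t)$ there.

Because $\phi\ge0$, Eq~\ref{eq:y} shows that the values and forward increments of $y$ have nonnegative inner products with one another. In particular, $\|y\|$ is nondecreasing. Starting from $a_0$, form consecutive windows $[a,b]$ by taking $b$ to be the first time at which $\|y(b)-y(a)\|=\|y(a)\|$. The norm at most doubles in each window, so $[a_0,T]$ contains at least $\log_2(\|y(T)\|/\|y(a_0)\|)-1$ complete windows.

In one such window, put $\rho=\|y(a)\|$ and $V(t)=\|y(t)-y(a)\|^2$. Positivity gives $\|y(t)-y(s)\|^2\le V(t)-V(s)$ for $s\le t$. The Sudakov--Fernique comparison with Brownian motion at time $V(t)$ yields $\E\sup_{[a,b]}y\le\rho$. If $h(t)>0$, then $y(t)>z\|y(t)\|\ge z\rho$. Since $\|y(t)\|\le2\rho$, the Borell--TIS inequality gives
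\[
P[a,b]\le P:=e^{-(z-1)^2/8}.
\]
The substitution $F(s)=e^{s^2/4}\psi(s)$ turns the operator defining $\Lambda$ into $-\partial_s^2+s^2/4-1/2$. Hence $\Lambda(P)\ge z_P^2/4-1/2$. For small $p_0$, the integer $j=\lfloor\sqrt{\Lambda(P)}/3\rfloor$ therefore satisfies $j\ge1+c_0\sqrt{\log(1/p)}$, with an absolute $c_0>0$.

Apply Lemma~\ref{lem:window} with $r=j$. As $j\theta\le1/3$, it gives $1\le\frac12R(a,b)^{1/(2j)}$, that is, $R(a,b)\ge4^j$. By Lemma~\ref{lem:sig}(i),
\[
\frac12\log R(0,T)\ge j\left[\log\frac{\|y(T)\|}{\|y(a_0)\|}-\log2\right].
\]
Eqs~\ref{eq:lamR} and~\ref{eq:growth} give $1+\lambda_1\ge j$.\qed

\subsubsection*{Critical amplitude: proof of Theorem~\ref{thm:amp}}

In both parts, $I(t):=I_0+\delta I(t)/\sqrt N$ lies in $[0,2I_0]$, and $\dot m=-m+\sqrt N(I-J_0\nu_N)$. We first derive the consequences of balance on a fixed interval $[0,T]$.

Since $\nu_N\ge m-\|\tilde h\|$, the function $m$ decreases whenever $m>\|\tilde h\|+2I_0/J_0$. Thus $m(t)\le\sup_{s\le t}\|\tilde h(s)\|+2I_0/J_0$. Gronwall's inequality then bounds $m$ from above and bounds $\|\tilde h\|$, $\|\dot{\tilde h}\|$ and $\|\phi(h)\|$. The stimulus is therefore admissible. Integrating the equation for $m$ gives
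\begin{equation}\label{eq:lower}
J_0\bar\nu_N(t)\ge\int_0^te^{s-t}I(s)\,\dif s-\frac{C}{\sqrt N},
\end{equation}
so the response is sustained in both parts.

Next fix $\epsilon>0$, and consider a time at which $J_0\nu_N\ge I+\epsilon$. Write $p_N=P_N[t,t]$. From $\nu_N\le\sqrt{p_N}\,\|\phi(h)\|$ we get $p_N\ge c$. If $m<0$, then $p_N\le\|\tilde h\|^2/m^2$, so in all cases $m\ge-C$. Consequently $\dot m\le C-\epsilon\sqrt N$. Almost everywhere, $\dot\nu_N\le p_N\dot m+\|\dot{\tilde h}\|$. For large $N$, we conclude that
\begin{equation}\label{eq:upper}
\dot\nu_N\le-c\sqrt N\quad\text{at almost every time at which}\quad J_0\nu_N\ge I+\epsilon .
\end{equation}

Finally, the mean-field variable $h(t)/\sigma(t)$ has density at most $1/2$. Therefore
\begin{equation}\label{eq:pnu}
\frac{\nu(t)}{\sigma(t)}\ge\int_0^{2p(t)}\Bigl(p(t)-\frac s2\Bigr)\dif s=p(t)^2 .
\end{equation}

(a) Set $g_0=9/p_0^2$. Here $I\ge g_0I_0/g$. For large $N$ and $t\in[1,T]$, Eqs~\ref{eq:lower} and~\ref{eq:upper} give $gJ_0\bar\nu_N\ge0.6\,g_0I_0$ and $J_0\nu_N\le3I_0$. By Proposition~\ref{prop:limit} and Eq~\ref{eq:sigma}, $J_0\sigma\ge g_0I_0/2$ and $J_0\nu\le4I_0$. Eq~\ref{eq:pnu} gives $p(t)^2\le8/g_0$. Hence $p_{\max}<p_0$, and Theorem~\ref{thm:sparse} applies.

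(b) Between the pulses, $I=0$, so Eq~\ref{eq:upper} gives $\nu_N(t)\to0$ there. Proposition~\ref{prop:limit} and Eqs~\ref{eq:sigma} and~\ref{eq:pnu} then give $p(t)\to0$ at these times as $N\to\infty$. During the pulses, $p(t)\le1$. Lemma~\ref{lem:sig}(iii) yields $1+\bar\lambda_1\le gd$.\qed

\subsection*{Independent input}

We verify the mean-field comparison made in the Results. Let $\phi(x)=\max(x,0)$, and add a static term $s\xi'$ to the right side of Eq~\ref{eq:mf}. Here $s\ge\sigma_0$, and $\xi'$ is one more standard Gaussian in $H$, orthogonal to $\xi_0$ and to the range of $W$. Take $m=-2zs$, with $z\ge1$ so large that $\ell^2:=\E[Z^21_{Z>z}]\le1/(4g^2)$.

The identity in Eq~\ref{eq:gate} holds for all real $a$. It shows that $x\mapsto\phi(m+x)$ is $\ell$-Lipschitz on the ball $\|x\|\le2s$ in the span of the Gaussian variables. This map vanishes at $x=0$, so the ball is invariant, and the flow contracts it at rate at least $1/2$. The solution converges exponentially to a fixed point with variance at least $s^2$, and hence with a positive rate. As in Eq~\ref{eq:tail}, the limiting participation is at most $\Pr(Z>z)$, which can be made arbitrarily small. By Lemma~\ref{lem:sig}(iii), the mean-field exponent is at most $g\ell-1\le-1/2$.

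\end{document}
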